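# A statistical–computational gap for inexact bilevel stochastic optimization with constrained lower-level problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel stochastic gradient methods work with sampled data and inexact lower-level solutions. When the lower-level problem is smooth and its active set never changes, the accuracy that these methods require does not depend on the number of variables. Large-scale applications call for a similar guarantee when the active set does change.

In this paper, we show that no such guarantee is possible under standard complexity assumptions. We consider problems with $n$ upper-level variables, well-conditioned quadratic objectives, exactly known Hessians, known convex lower-level constraints, and Gaussian noise in the lower-level gradient. A number of samples independent of $n$ determines an approximate Goldstein stationary point, and $O(n)$ samples suffice to compute one in polynomial time. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can do so with $n^{1-\gamma}$ samples, for any $\gamma>0$, even at a fixed accuracy. The same lower bound holds for minimizing a strongly convex true objective. When the only constraints are $y\ge0$, we show that $n^{1/2-\gamma}$ samples are insufficient under the planted clique conjecture, even if strict complementarity holds almost everywhere.

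## 1 Introduction

Learning tasks such as hyperparameter tuning and continual learning lead to the bilevel problem

$$
\min_{x\in X}\ f(x)=f_u(x,y(x)),\qquad y(x)=\operatorname*{argmin}_{y\in Y(x)}f_\ell(x,y),
\tag{BLP}
$$

with upper-level (UL) variables $x\in\mathbb R^n$ and lower-level (LL) variables $y\in\mathbb R^m$. We call $f$ the true objective. In these applications, $n$ and $m$ are large and $f_\ell$ is known only through samples, so $y(x)$ is never available exactly.

Giovannelli, Kent, and Vicente [6] analyzed a bilevel stochastic gradient (BSG) method for this setting that allows nonlinear LL constraints. They assume the linear independence constraint qualification (LICQ), strict complementarity slackness (SCS), and the second-order sufficient condition (SOSC) at every $x$. With uniform smoothness and nonsingularity bounds, the adjoint gradient is then a Lipschitz function of the data. Errors of the order of the stepsize, whether in the samples, the LL solution, or the adjoint equation, leave the usual convergence rates intact.

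Requiring these conditions at every $x$ forces the LL active set to be constant [11]. If the active set may change, then $f$ is nonsmooth, and the standard goal is a *$(\delta,\varepsilon)$-stationary point* in the sense of Goldstein:

$$
\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon,\qquad
\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x'),
$$

where $\partial f$ is the Clarke subdifferential. We ask how much inexactness an efficient method can then tolerate.

### 1.1 Bilevel stochastic descent with lower-level constraints

For smooth, strongly convex, unconstrained LL problems, the sample complexity is independent of the dimension. Its dependence on $\varepsilon$ for first-order methods was recently settled [9, 15].

For linear inequality constraints and exact gradients, Kornowski et al. [13] obtained the rate $\tilde O(n\delta^{-1}\varepsilon^{-3})$, and a dimension-free rate when exact multipliers are available. Khanduri et al. [12] obtained a dimension-free rate with UL noise, assuming that each inexact LL solution has the exact active set. Phan and Wang [17] state a bound of $\tilde O(\delta^{-1}\varepsilon^{-5})$ with noise at both levels. Jiang et al. [11] proved that regularity at almost every $x$ is a prevalent property, and that sensitivity formulas degrade near the exceptional points. Such degradation concerns particular formulas and leaves room for better methods. Our lower bounds apply to all efficient methods.

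### 1.2 Hardness and inexact data

Known hardness results for bilevel problems concern global or local optimality [4, 24], or LL problems that are not strongly convex [5]. They hold with exact data. The problems studied here are solvable in polynomial time from exact data.

In black-box convex optimization, errors larger than about $n^{-1/2}$ can hide a descent direction from every query [19, 21]. We use a hidden direction as well, but our algorithms see a full description of the problem, apart from one vector that they can estimate accurately. Gaps between statistical and computational sample complexity have been derived from planted clique for sparse principal component analysis [2]. They were recently derived from NP-hardness for PAC learning [3], by encoding a witness with an error-correcting code. To the best of our knowledge, no such gap was known for bilevel stationarity.

### 1.3 Contributions of the paper

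The first main contribution is the exact exponent of $n$ in the sample complexity of efficient methods for quadratic bilevel problems with convex LL constraints. The second is a polynomial lower bound for the simplest inequality constraints, $y\ge0$. The results are summarized below, where $\gamma>0$ is arbitrary.

| LL feasible set | Methods | Number of samples | Result |
|---|---|---|---|
| convex | unrestricted | $O(\delta^{-2}\varepsilon^{-2})$ suffice | Proposition 2.1 |
| convex | polynomial time | $O(n\delta^{-2}\varepsilon^{-2})$ suffice | Theorem 2.2 |
| convex | polynomial time | $n^{1-\gamma}$ do not suffice, if $\mathrm{NP}\ne\mathrm{RP}$ | Theorem 4.3 |
| $y\ge0$ | polynomial time | $n^{1/2-\gamma}$ do not suffice, if planted clique is hard | Theorem 4.5 |

In the last row, LICQ and SOSC hold everywhere and SCS holds almost everywhere. Thus, dropping SCS on a null set already rules out an efficient method with dimension-free sample complexity. We also prove the $n^{1-\gamma}$ bound for strongly convex true objectives (Theorem 4.4), and we identify $n^{-1/2}$ as the critical size of deterministic errors (Corollary 4.6).

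In both constructions, the LL constraints act as thresholds that block small signals. A very small change in the data removes the thresholds on a hidden set $S$ of coordinates, after which every approximate stationary point reveals $S$. We encode this change so that Gaussian noise conceals it. A method with few samples must therefore find $S$ by computation alone.

### 1.4 Organization of this paper

Section 2 gives the model and the upper bounds. Section 3 develops three tools shared by the lower bounds, which are presented in Section 4. Section 5 discusses what remains open, and the longer proofs are in the appendices.

Norms are Euclidean or spectral unless indicated otherwise, logarithms are in base 2, and $u^\pm=\max\{\pm u,0\}$ componentwise. In Sections 3 and 4, $n$ is sufficiently large and constants may depend on $\gamma$.

## 2 The sampling model and a smoothed BSG method

### 2.1 General assumptions

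We consider the problem

$$
\min_{x\in\mathbb R^n}\ f(x)=\tfrac12\|x\|^2-h(x),\qquad h(x)=a^\top y(x),\qquad
y(x)=\operatorname*{argmin}_{y\in Y}\ \tfrac12y^\top Hy-y^\top(Bx+c).
\tag{2.1}
$$

Apart from the linear term $c$, the objectives are of the form used for the synthetic tests in [6, Section 5.3].

**Assumption 2.1 (Conditioning).** The set $Y$ is nonempty, closed, and convex. Moreover, $\frac12I\preceq H\preceq2I$, $\|B\|\le1$, and $\|a\|\le1$.

**Assumption 2.2 (Available data).** The data $H$, $B$, and $a$ are rational and are given exactly. The set $Y$ is given with a polynomial-time routine that computes projections onto $Y$ to any requested number of digits. The vector $c$ is unknown, and one observes $N$ independent samples $c+\xi_i$, with $\xi_i\sim\mathcal N(0,I/m)$.

Each sample provides an unbiased LL gradient of variance one at all points simultaneously. The model therefore covers any method that uses $N$ stochastic gradients, together with any number of exact Hessians or finite differences on a common sample.

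A method is *efficient* if it runs in randomized time polynomial in $1/\delta$, $1/\varepsilon$, the input size, and the cost of the projection routine. It must succeed with probability at least $2/3$ for every $c$. Samples are read to polynomially many digits, which our reductions can simulate up to exponentially small error. We take $\delta,\varepsilon\in(0,1]$.

By strong convexity, $y(x)$ is a 2-Lipschitz function of $Bx+c$. In particular, $h$ is 2-Lipschitz. Let $\hat h$ and $\hat f$ be obtained by replacing $c$ with the sample mean $\hat c$. Since $\mathbb E\|\hat c-c\|^2=1/N$, Markov's inequality gives, with probability at least $15/16$,

$$
\sup_x|\hat h(x)-h(x)|\le2\|\hat c-c\|\le8/\sqrt N.
\tag{2.2}
$$

### 2.2 Stationary points from few samples

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2, if $N\ge576/(\delta\varepsilon)^2$, then a $(\delta,\varepsilon)$-stationary point can be found by exhaustive search with probability at least $15/16$.*

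**Proof.** Let $\eta=8/\sqrt N$. The minimizers of $\hat f$ have norm at most 2, so a grid search finds $\hat x$ with $\hat f(\hat x)\le\min\hat f+\eta$. By (2.2), $f(\hat x)\le\min f+3\eta$. Ekeland's variational principle yields $x'$ with $\|x'-\hat x\|\le\delta$ and $\operatorname{dist}(0,\partial f(x'))\le3\eta/\delta\le\varepsilon$. ∎

### 2.3 The smoothed BSG method

The next scheme is the usual two-point smoothing method (see [13, 14]). We analyze it to make its tolerance to errors explicit. The bias estimate is the one behind the convex result in [19].

> **Algorithm 1** Smoothed BSG Method
>
> **Input:** $x_0=0$, $\alpha>0$, $K\in\mathbb N$.
>
> **For** $j=0,\dots,K-1$ **do**
>
> **Step 1.** Draw $u_j$ uniformly from the unit sphere. Solve the LL problem inexactly at $x_j\pm\delta u_j$ to obtain values $\tilde h(x_j\pm\delta u_j)$.
>
> **Step 2.** Compute $d_j=-x_j+\frac n{2\delta}\big(\tilde h(x_j+\delta u_j)-\tilde h(x_j-\delta u_j)\big)u_j$.
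>
> **Step 3.** Compute $x_{j+1}=x_j+\alpha d_j$.
>
> **End do.** Return one of $x_0,\dots,x_{K-1}$, chosen uniformly.

**Theorem 2.2.** *Let $h$ be any 2-Lipschitz function and suppose that $\sup|\tilde h-h|\le\delta\varepsilon/(6\sqrt n)$. Set $L_\delta=1+2\sqrt n/\delta$, $\alpha=\varepsilon^2/(324L_\delta n^2)$, and $K=\lceil144/(\alpha\varepsilon^2)\rceil$. Then Algorithm 1 returns a $(\delta,\varepsilon)$-stationary point with probability at least $11/12$. In particular, under Assumptions 2.1 and 2.2, there is an efficient method that uses $\lceil96^2n/(\delta\varepsilon)^2\rceil$ samples.*

**Proof.** Let $h_\delta$ be the average of $h$ over balls of radius $\delta$, and let $f_\delta=\frac12\|\cdot\|^2-h_\delta$. Then $\nabla f_\delta(x)$ is an average of gradients of $f$, so it belongs to $\partial_\delta f(x)$. Moreover, $\nabla h_\delta(x)=\frac n\delta\mathbb E[h(x+\delta u)u]$.

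For every bounded function $e$ on the sphere, $\|\mathbb E[e(u)u]\|\le\sup|e|/\sqrt n$, because $\mathbb E|w^\top u|\le1/\sqrt n$ for unit vectors $w$. It follows that $\nabla f_\delta$ is $L_\delta$-Lipschitz and that $\|\mathbb E[d_j\mid x_j]+\nabla f_\delta(x_j)\|\le\varepsilon/6$. The conditional variance of $d_j$ is at most $9n^2$. Since $\alpha L_\delta\le1$,

$$
\mathbb E[f_\delta(x_{j+1})\mid x_j]\le f_\delta(x_j)-\frac\alpha2\|\nabla f_\delta(x_j)\|^2+\frac{\alpha\varepsilon^2}{72}+\frac92L_\delta\alpha^2n^2.
$$

Summing and using $f_\delta(0)-\min f_\delta\le2$, we obtain $\frac1K\sum_j\mathbb E\|\nabla f_\delta(x_j)\|^2\le\varepsilon^2/12$. Markov's inequality proves the first claim. For the second, (2.2) accounts for half of the tolerance. The projected gradient method evaluates $\hat h$ within the other half in polynomial time. ∎

## 3 Stationarity, networks, and hidden data

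### 3.1 Stationary points reveal a hidden set

For $S\subset\{1,\dots,n\}$ with $|S|=k$, let $v=\mathbf 1_S/\sqrt k$. We say that $h$ has *slope $\theta$ along $v$* if $h(x+tv)-h(x)\ge\theta t$ whenever $t\ge0$, $\|x\|\le3$, and $\|x+tv\|\le3$.

**Lemma 3.1.** *Let Assumption 2.1 hold, let $h$ have slope $\theta\in(0,1]$ along $v$, and let $x$ be $(\theta/4,\theta/4)$-stationary. Then the set $T=\{i:x_i\ge\theta/(4\sqrt k)\}$ satisfies*

$$
|T|\le144k/\theta^2\qquad\text{and}\qquad|T\cap S|\ge\theta^2k/144.
\tag{3.1}
$$

**Proof.** Stationarity gives $g\in\partial_{\theta/4}h(x)$ with $\|x-g\|\le\theta/2$. Since $\|g\|\le2$, the ball of radius $\theta/4$ around $x$ lies in the open ball of radius 3. Hence $v^\top g\ge\theta$ and $v^\top x\ge\theta/2$. The first bound follows from $\|x\|\le3$. The coordinates in $S\setminus T$ contribute at most $\theta/4$ to $v^\top x$. The Cauchy–Schwarz inequality then gives $\theta/4\le3\sqrt{|T\cap S|/k}$. ∎

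### 3.2 Networks as well-conditioned lower-level problems

A *network* of depth $D$, with weights $A_j$ and biases $b_j$, computes

$$
y_0=x,\qquad u_j=A_jy_{j-1}+b_j,\qquad y_j=(u_j^+,u_j^-)\quad(1\le j\le D),\qquad \operatorname{out}(x)=A_{D+1}y_D.
$$

The vectors $u_j$, $u_j^+$, and $|u_j|$ are all linear in $y_j$. A layer can therefore copy a value, take its positive part, or take its absolute value. Representing networks by convex programs and Fenchel–Young gaps is a known idea [1, 8]. Keeping both $u_j^+$ and $u_j^-$ makes the gap a quadratic.

**Lemma 3.2.** *Suppose that $\|A_j\|\le\Gamma$ for all $j$, where $\Gamma\ge1$, and let $\vartheta=(12\Gamma)^{-D-1}$. There are a matrix $A$ with $\|A\|\le1/12$ and a quadratic*

$$
Q_x(y)=\tfrac12y^\top Hy-y^\top(Bx+c)+\mathrm{const}(x),\qquad\tfrac34I\preceq H\preceq\tfrac54I,\qquad\|B\|\le1,
$$

*with the following properties.*

1. *The minimum of $Q_x$ over $y\ge0$ is zero, and the minimizer satisfies $Ay(x)=\vartheta\operatorname{out}(x)$.*
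2. *The matrices $H$, $B$, and $A$ depend only on the weights. The vector $c$ is linear in the biases, and $b_1$ contributes $(b_1,-b_1,0,\dots,0)/(12\Gamma)$ to it.*
3. *SCS holds at $x$ if no coordinate of $u_1,\dots,u_D$ is zero.*

**Proof.** Divide $A_j$ by $12\Gamma$ and $b_j$ by $(12\Gamma)^j$. This scales layer $j$ by $(12\Gamma)^{-j}$ and the output by $\vartheta$. Let $A$ be the rescaled $A_{D+1}$ and let $J=[I,\,-I]$. Treating the $y_j=(y_j',y_j'')$ as variables and $u_j$ as a function of $y_{j-1}$, define

$$
Q_x(y)=\sum_{j=1}^D\Big(\tfrac12\|y_j\|^2-u_j^\top Jy_j+\tfrac12\|u_j\|^2\Big)
=\sum_{j=1}^D\Big(\tfrac12\|y_j'-y_j''-u_j\|^2+{y_j'}^\top y_j''\Big).
$$

On the orthant, this function is nonnegative, and it vanishes exactly when $y_j=(u_j^+,u_j^-)$ for all $j$. Its Hessian satisfies

$$
y^\top Hy=\|y\|^2-2\sum_{j\ge2}(A_jy_{j-1})^\top Jy_j+\sum_{j\ge2}\|A_jy_{j-1}\|^2.
$$

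The last two terms have absolute values at most $\frac{\sqrt2}6\|y\|^2$ and $\frac1{144}\|y\|^2$, which gives the bounds on $H$. The bound on $B$ and the second property follow by expanding $Q_x$. At the minimizer, $Jy_{j+1}=u_{j+1}$, so the multiplier of $y_j\ge0$ is $\nabla_{y_j}Q_x=(u_j^-,u_j^+)$. This proves the third property. ∎

### 3.3 Hiding a vector under Gaussian noise

We want the network to have access to a small vector $\eta v$ that cannot be recovered from the samples. Using $\eta v$ as a bias would not work, since isotropic noise is very small in each coordinate. We instead spread the vector out and encode each entry by a random number whose low-order moments carry no information.

Let $n$ be a power of 4, let $\gamma\in(0,1)$, and let $p=\lceil16/\gamma\rceil$. Let $U$ be the orthogonal Walsh–Hadamard matrix with its rows multiplied by independent random signs. Choose a rational $\omega$ between $\eta\log n/\sqrt n$ and twice this number. By Hoeffding's inequality, with probability $1-o(1)$,

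$$
\beta=\eta U^\top v/\omega\in[-1,1]^n.
\tag{3.2}
$$

For $b\in[-1,1]$, draw $\zeta_1,\dots,\zeta_{p-1}$ independently and uniformly from $[0,4)$. Choose $\zeta_p\in[0,4)$ so that $\zeta_1+\dots+\zeta_p\equiv b\pmod4$, and let $\nu_b$ be the law of this sum. The sawtooth function

$$
\Lambda(t)=t^++2\sum_{j=1}^{2p}(-1)^j(t-2j+1)^+
$$

equals $b$ on the finite support of $\nu_b$.

A *true key* is a vector $\pi$ with independent entries $\pi_i\sim\nu_{\beta_i}$. A *blank key* has independent entries $\pi_i\sim\nu_0$, so it can be generated without knowing $v$.

A network is *keyed* if its first layer is $u_1=(x,\omega\pi)$ and its second layer forms $x$, $\omega\pi$, and the vectors $\omega\pi-(2j-1)\omega\mathbf 1$. The key appears nowhere else. The vector $\omega U\Lambda(\pi)$ is then a linear function of $y_2$, with weights bounded in terms of $p$. For every true key,

$$
\omega U\Lambda(\pi)=\eta v.
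\tag{3.3}
$$

**Lemma 3.3.** *Let $c\in\mathbb R^m$, with $m=O(n)$, be obtained from a keyed network by Lemma 3.2, possibly padded with zeros. If (3.2) holds and $\eta\sqrt N\le n^{-\gamma/4}$, then the laws of the $N$ samples under a true key and under a blank key are at total variation distance $O(1/n)$.*

**Proof.** We use moment matching, as in [25]. By Lemma 3.2, $c=c^0+\sum_i\pi_ie_i$, where $c^0$ does not depend on the key and the $e_i$ are orthogonal, with common length at most $\omega$. The sample mean is a sufficient statistic, and its component orthogonal to the $e_i$ does not depend on the key. It is therefore enough to compare the laws of the independent variables $\kappa\pi_i+Z_i$, where $Z_i\sim\mathcal N(0,1)$ and

$$
0\le\kappa\pi_i\le4p\,\omega\sqrt{mN}=O(\eta\sqrt N\log n)\le n^{-\gamma/8}.
$$

Any $p-1$ of the variables $\zeta_1,\dots,\zeta_p$ are independent and uniform. Hence the moments of $\nu_b$ of order less than $p$ do not depend on $b$.

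The density of $\kappa\pi_i+Z_i$ relative to $\mathcal N(0,1)$ is $\sum_j\mathbb E[(\kappa\pi_i)^j]\,\mathrm{He}_j/j!$, and the Hermite polynomials satisfy $\mathbb E|\mathrm{He}_j(Z_i)|\le\sqrt{j!}$. The distance in coordinate $i$ is thus at most $\sum_{j\ge p}n^{-j\gamma/8}\le2n^{-2}$. Summing over $i$ completes the proof. ∎

## 4 Sample complexity of efficient methods

### 4.1 The case of nonlinear lower-level constraints

Here the hidden set will encode the satisfying assignment of a Boolean formula. The difficulty is that $Y$ depends on this assignment and must nevertheless be computable from the formula alone. We resolve it with a code that can be decoded from any moderately small set containing enough of a codeword. A related use of dispersers appears in [22]. The next lemma is a form of the list-recovery property of Parvaresh–Vardy codes [10, 16], and its proof is recalled in Appendix A.

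**Lemma 4.1.** *Fix an integer $s\ge2$. For $d\ge2$, let $R$ be the power of 4 in $[d^2,4d^2)$, let $k=R^s$, and let $n=k^{s+1}$. One can assign to each $w\in\{0,1\}^d$, in polynomial time, a set $S(w)\subset\{1,\dots,n\}$ of size $k$ with the following property. Given $T$ with $|T|<n/k^2$, all $w$ with $|S(w)\cap T|\ge sk/d$ can be listed in polynomial time.*

Let $\Phi(t)=((4t-1)^+)^3$. For $|S|=k$ and $\tau\ge0$, define

$$
h_S^\tau(u)=\sqrt k\int_\tau^\infty\Phi\Big(\frac{|\{i\in S:u_i>t\}|}k\Big)\,dt.
$$

This nonsmooth function is a partial derivative of a function whose gradient is Lipschitz, with a constant independent of the dimension. The proof is given in Appendix B.

**Lemma 4.2.** *There is an absolute integer $C_0\ge1$ such that, for all $S$ and $\tau$, some function $\psi:\mathbb R^n\times\mathbb R\to\mathbb R$ has the following properties.*

1. *The gradient $\nabla\psi$ is $C_0$-Lipschitz, $\psi(u,0)=0$, and $\nabla\psi(u,0)=(0,h_S^\tau(u))$.*
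2. *Both $\psi$ and $\nabla\psi$ vanish at $(u,r)$ if $|\{i\in S:u_i>\tau\}|\le k/4$.*
3. *Given $S$, both can be evaluated in polynomial time.*

We can now prove the main result.

**Theorem 4.3.** *For every $\gamma\in(0,1)$, there is a constant $\varepsilon_\gamma>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient method that uses at most $n^{1-\gamma}$ samples finds an $(\varepsilon_\gamma,\varepsilon_\gamma)$-stationary point of every problem (2.1) that satisfies Assumptions 2.1 and 2.2 and has $m=O(n)$.*

**Proof.** Valiant and Vazirani [23] showed that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one. Consider such a formula, with $d$ variables and satisfying assignment $w_*$. Apply Lemma 4.1 with $s=\lceil8/\gamma\rceil$, and set

$$
S=S(w_*),\qquad\eta=k^2/\sqrt n\le n^{-1/2+\gamma/4},\qquad\tau=\eta/\sqrt k.
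$$

For $N\le n^{1-\gamma}$, we have $\eta\sqrt N\le n^{-\gamma/4}$.

*1) The bound-constrained block.* Take the keyed network of depth two with output $(x+\omega U\Lambda(\pi),\,0,\,-x+\omega U\Lambda(\pi),\,0)\in\mathbb R^{2n+2}$. Let $Q_x$, $A$, $\vartheta$, and $y(x)$ be given by Lemma 3.2. For a true key, (3.3) gives

$$
Ay(x)=\vartheta\,(x+\tau\mathbf 1_S,\ 0,\ -x+\tau\mathbf 1_S,\ 0).
\tag{4.1}
$$

All biases have norm $O(\omega\sqrt n)=o(1)$, and the rescaled weights have norm at most $1/12$. Hence $\|y(x)\|\le1/3$ for $\|x\|\le3$.

*2) A convex potential.* Let $\psi$ be given by Lemma 4.2 for the set $S$ and the threshold $\vartheta\tau$. With $\mu=1/(10C_0)$, define

$$
\Psi(u,r,u',r')=\tfrac14\|(u,r,u',r')\|^2+\mu\psi(u,r)+\mu\psi(u',r').
$$

This function is $\frac25$-strongly convex with a $\frac35$-Lipschitz gradient. Its conjugate $\Psi^*$ is $\frac53$-strongly convex with a $\frac52$-Lipschitz gradient. Both have minimum zero at the origin.

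On the ball of radius 10, one can evaluate $\psi$ and $\nabla\psi$ without being given $w_*$. Indeed, the set $T=\{i:u_i>\vartheta\tau\}$ satisfies

$$
|T|\le100/(\vartheta\tau)^2=100n/(\vartheta^2k^3)<n/k^2.
$$

Apply Lemma 4.1 to $T$ and test each listed assignment. If one satisfies the formula, then it is $w_*$, and we know $S$. Otherwise, $|S\cap T|<sk/d\le k/4$, and both quantities vanish.

Consequently, $\Psi^*(z)$ and $\nabla\Psi^*(z)$ can be computed to any accuracy for $\|z\|\le2$. One maximizes $z^\top(\cdot)-\Psi$ by gradient ascent from the origin, which converges linearly and stays in the ball of radius 10.

*3) The LL problem.* Let

$$
g(y,z)=\Psi^*(z)-\tfrac12\|z\|^2+\Psi(Ay)+\tfrac1{16}\|y\|^2.
$$

The LL variables are $(y,z,\sigma)$, with $\sigma\in\mathbb R$. We set

$$
f_\ell=Q_x(y)-\tfrac1{16}\|y\|^2-z^\top Ay+\tfrac12\|z\|^2+\tfrac12\sigma^2,
$$

$$
Y=\big\{(y,z,\sigma):\ y\ge0,\ \ \|(y,z)\|\le1,\ \ \sqrt{18+2g(y,z)}\le\sigma\big\}.
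$$

The function $f_\ell$ is quadratic, and the eigenvalues of its Hessian lie in $[\frac58-\frac1{12},\frac98+\frac1{12}]\subset[\frac12,2]$.

The function $g$ is nonnegative and $\frac18$-strongly convex, and $\|\nabla g\|\le\frac32$ on the unit ball. Along any unit-speed segment in that ball, almost everywhere,

$$
\big(\sqrt{18+2g}\big)''=\frac{(18+2g)g''-(g')^2}{(18+2g)^{3/2}}\ge0.
$$

Thus $Y$ is convex. Part 2 provides a polynomial-time weak separation routine for $Y$, and the ellipsoid method [7] turns it into a projection routine. Assumptions 2.1 and 2.2 hold, with $a$ as chosen next, and $m=O(n)$.

*4) The true objective.* Minimizing first in $\sigma$ leaves the function

$$
9+Q_x(y)+\big[\Psi^*(z)+\Psi(Ay)-z^\top Ay\big].
$$

The bracket is nonnegative and vanishes exactly when $z=\nabla\Psi(Ay)$. For $\|x\|\le3$, the pair $y=y(x)$, $z=\nabla\Psi(Ay(x))$ lies in the unit ball, so it gives the LL solution.

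Choose $a$ so that $h=(z_r-z_{r'})/2$, where $z_r$ and $z_{r'}$ are the coordinates of $z$ that correspond to $r$ and $r'$. By (4.1) and Lemma 4.2, for a true key and $\|x\|\le3$,

$$
h(x)=\theta\,\big(h_S^0(x)-h_S^0(-x)\big),\qquad\theta=\mu\vartheta/2.
\tag{4.2}
$$

The constant $\theta$ depends only on $\gamma$. At all but finitely many points of a segment parallel to $v$, the derivative of $h$ along $v$ is $\theta(\Phi(\phi)+\Phi(1-\phi))$, where $\phi$ is the fraction of positive coordinates in $S$. This is at least $\theta\Phi(1/2)=\theta$. Hence $h$ has slope $\theta$ along $v$.

*5) The reduction.* Let $\varepsilon_\gamma=\theta/4$ and suppose that a method as in the statement exists. With a true key, its output satisfies (3.1) with probability at least $2/3$. By (3.2) and Lemma 3.3, the same event has probability at least $2/3-o(1)$ with a blank key.

The data $H$, $B$, and $a$, the projection routine, and the samples for a blank key can all be generated from the formula in polynomial time. When (3.1) holds and $d$ is large, $|T|<n/k^2$ and $|T\cap S|\ge sk/d$. Lemma 4.1 then recovers $w_*$.

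On arbitrary formulas, we stop the procedure at its polynomial time bound and verify any assignment that it returns. Therefore $\mathrm{NP}=\mathrm{RP}$. ∎

### 4.2 The strongly convex case

The lower bound persists when $f$ is strongly convex on the UL feasible set and accuracy is measured in function values. Let $X=\{x\ge0:\|x\|\le1\}$. By (2.2), $O(\varepsilon^{-2})$ samples determine a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$.

**Theorem 4.4.** *For every $\gamma\in(0,1)$, there is a constant $\varepsilon_\gamma'>0$ with the following property. Consider the problems of Theorem 4.3 for which $f$ is 1-strongly convex on $X$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient method that uses at most $n^{1-\gamma}$ samples finds $x\in X$ with $f(x)\le\min_Xf+\varepsilon_\gamma'$ for all of them.*

**Proof.** We use the same instances. On $X$, (4.2) reads $h=\theta h_S^0$. If $x_{(1)}\ge\dots\ge x_{(k)}$ are the coordinates of $x$ in $S$, then

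$$
h_S^0(x)=\sqrt k\sum_{j=1}^k\big(\Phi(\tfrac jk)-\Phi(\tfrac{j-1}k)\big)x_{(j)}.
$$

The weights are nondecreasing because $\Phi$ is convex. By the rearrangement inequality, this sum is the minimum over all orderings of the coordinates. Thus $h_S^0$ is concave on $X$, and $f$ is 1-strongly convex there.

Since $\Phi(1)=27$ and $27\theta\le1$, we have $\min_Xf\le f(27\theta v)=-\frac{729}2\theta^2$. Let $T=\{i:x_i>\theta/\sqrt k\}$, which has at most $k/\theta^2$ elements. If $|T\cap S|\le k/4$, then $h_S^0(x)\le27\theta$ and $f(x)\ge-27\theta^2$. Hence every $\theta^2$-optimal point has $|T\cap S|>k/4$. Part 5 of the previous proof now applies with $\varepsilon'_\gamma=\theta^2$. ∎

### 4.3 The bound-constrained case

We now take $Y=\mathbb R^m_+$. The problem is then described by explicit matrices, and LICQ and SOSC hold at every $x$.

The planted clique problem asks to distinguish the random graph $G(n,1/2)$ from the same graph with a clique added on $k$ random vertices. The *planted clique conjecture* (see [2]) states that, for every fixed $\gamma'\in(0,1/2)$ and $k=\lceil n^{1/2-\gamma'}\rceil$, no randomized polynomial-time test does so with constant advantage for infinitely many $n$. The proof of the following theorem is given in Appendix C.

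**Theorem 4.5.** *For every $\gamma\in(0,1/2)$, there are positive constants $L$, $c_\gamma$, and $\gamma'$ with the following property. Let $n$ range over the powers of 4, let $n^{1/2-\gamma'}\le k\le\sqrt n$, and let $\varepsilon_n=c_\gamma(k/\sqrt n)^L$. Consider the problems (2.1) that satisfy Assumptions 2.1 and 2.2 with $Y=\mathbb R^m_+$, $m=O(n)$, and SCS at almost every $x$. If an efficient method finds $(\varepsilon_n,\varepsilon_n)$-stationary points of these problems from $n^{1/2-\gamma}$ samples, then planted cliques of size $k$ can be detected in randomized polynomial time with advantage $2/3-o(1)$.*

Under the conjecture, no efficient method for this class has sample complexity $O(n^{1/2-\gamma}(\delta\varepsilon)^{-C})$, whatever the constant $C$. To see this, apply the theorem with $\gamma/2$ and with $\log k/\log n$ close enough to $1/2$. In particular, bounds of the form stated in [17] cannot hold on this class with dimension-free constants. If planted clique is hard for all $k=o(\sqrt n)$, then the accuracy $\varepsilon_n$ may tend to zero arbitrarily slowly.

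### 4.4 The critical size of deterministic errors

Suppose now that a vector $\hat c$ is given in place of the samples. Solving the LL problem for $\hat c$ yields inexact LL solutions with error at most $2\|\hat c-c\|$ at every $x$.

**Corollary 4.6.** *A $(\delta,\varepsilon)$-stationary point can be found efficiently from any $\hat c$ with $\|\hat c-c\|\le\delta\varepsilon/(24\sqrt n)$. For $\gamma\in(0,1)$, unless $\mathrm{NP}=\mathrm{RP}$, no efficient method finds an $(\varepsilon_\gamma,\varepsilon_\gamma)$-stationary point from every $\hat c$ with $\|\hat c-c\|\le n^{-1/2+\gamma}$.*

**Proof.** The first claim follows from Theorem 2.2. In the proof of Theorem 4.3, the vectors $c$ for a true key and a blank key are at distance $O(\omega\sqrt n)=O(\eta\log n)\le n^{-1/2+\gamma}$. Using the latter vector as $\hat c$ proves the second claim. ∎

## 5 Concluding remarks and future work

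For quadratic bilevel problems with convex LL constraints, a bounded number of samples determines an approximate stationary point. Computing one efficiently takes $n^{1\pm o(1)}$ samples, unless $\mathrm{NP}=\mathrm{RP}$. A polynomial gap remains for nonnegativity constraints under the planted clique conjecture. Dimension-free guarantees therefore need additional hypotheses, such as SCS at every point [6], exact multipliers [13], or exact active sets [12].

Our results leave several questions open. For $Y=\mathbb R^m_+$, the exponent of $n$ is only known to lie between $1/2$ and $1$, and the lower bound uses an average-case conjecture. The main nonlinear constraint in Theorem 4.3 is defined by a program, and its gradient is Lipschitz but we have no such bound for its Hessian. We do not know whether constraints with uniformly Lipschitz Hessians give the same exponent. We have not proved a matching upper bound for Theorem 4.4, and we have not optimized the dependence on $\delta$ and $\varepsilon$.

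## Appendix A: Lemma 4.1

**Proof.** Let $q=R^{s-1}$, so that $q^s=n/k^2$. Let $P$ be an irreducible polynomial of degree $d$ over $\mathbb F_k$. Regard $w$ as a polynomial of degree less than $d$, and let $w_j=w^{q^j}\bmod P$. Identifying $\{1,\dots,n\}$ with $\mathbb F_k^{s+1}$, set

$$
S(w)=\{(z,w_0(z),\dots,w_{s-1}(z)):z\in\mathbb F_k\}.
$$

If $|T|<q^s$, linear algebra gives a nonzero polynomial $V(Z_0,\dots,Z_{s-1})$, of degree less than $q$ in each variable, that vanishes on the last $s$ coordinates of every point of $T$. The univariate polynomial $V(w_0,\dots,w_{s-1})$ has degree less than $sqd\le sk/d$. It is therefore zero whenever $|S(w)\cap T|\ge sk/d$.

Reducing modulo $P$, we see that such a $w$ is a root of $V(Z,Z^q,\dots,Z^{q^{s-1}})$ in the field $\mathbb F_k[z]/(P)$. This polynomial has degree less than $q^s$. It is nonzero, because distinct monomials of $V$ give distinct exponents. In characteristic two, one can construct $P$ [20] and find all roots by Berlekamp's algorithm in deterministic polynomial time. ∎

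## Appendix B: Lemma 4.2

**Proof.** Let $F$ be the $C^2$ function that equals $0$ on $(-\infty,0]$, $10z^3-15z^4+6z^5$ on $[0,1]$, and $1$ on $[1,\infty)$. For $r>0$, define

$$
z_i=\frac{\sqrt k(u_i-\tau)-t}r,\qquad\phi=\langle F(z_i)\rangle,\qquad I(u,r)=\int_0^\infty\Phi(\phi)\,dt,
$$

where $\langle\cdot\rangle$ is the average over $i\in S$. Set $\psi(u,r)=rI(u,|r|)$ for $r\ne0$, and $\psi(u,0)=0$.

Fix $r>0$ and differentiate along a line with direction $(\dot u,\dot r)$. We have

$$
\dot z_i=(\sqrt k\,\dot u_i-\dot rz_i)/r,\qquad\ddot z_i=-2\dot r\dot z_i/r,\qquad
\dot I=\int_0^\infty\Phi'(\phi)\langle F'(z_i)\dot z_i\rangle\,dt.
$$

In $\ddot\psi=2\dot r\dot I+r\ddot I$, the term containing $\ddot z_i$ cancels $2\dot r\dot I$. This leaves

$$
\ddot\psi=r\int_0^\infty\Big(\Phi''(\phi)\langle F'(z_i)\dot z_i\rangle^2+\Phi'(\phi)\langle F''(z_i)\dot z_i^2\rangle\Big)\,dt.
$$

For each $i$, the factors $F'(z_i)$ and $F''(z_i)$ vanish outside an interval of length $r$ in $t$. On that interval, $|\dot z_i|\le(\sqrt k|\dot u_i|+|\dot r|)/r$. Using Jensen's inequality and $\langle k\dot u_i^2\rangle\le\|\dot u\|^2$, we obtain

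$$
|\dot I|\le C_0\|(\dot u,\dot r)\|,\qquad|\ddot\psi|\le C_0\|(\dot u,\dot r)\|^2
$$

for an absolute constant $C_0$.

Thus $I$ is Lipschitz, and $I(u,r)\to h_S^\tau(u)$ as $r\downarrow0$ by dominated convergence. It follows that $\nabla\psi$ extends continuously to $r=0$ from both sides, with value $(0,h_S^\tau(u))$. Hence $\psi$ is continuously differentiable. Its gradient is $C_0$-Lipschitz on both closed half-spaces, and therefore everywhere.

If at most $k/4$ coordinates in $S$ exceed $\tau$, then $\phi\le1/4$ for all $t\ge0$. In that case $\Phi(\phi)=\Phi'(\phi)=0$ and $h_S^\tau(u)=0$, which proves the second property. The third holds because the integrands are piecewise polynomials in $t$ of bounded degree, with $O(k)$ breakpoints. The breakpoints are explicit, except for the point where the monotone function $\phi$ crosses $1/4$, which can be located by bisection. ∎

## Appendix C: Theorem 4.5

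**Proof.** The network will perform a thresholded power iteration, as in [26], with the thresholds removed on the clique by the key. Set $L=\lceil10/\gamma\rceil+1$ and $\gamma'=1/(20L)$. Choose a rational $\tau$ such that $\eta=\tau\sqrt k$ lies between $\frac12n^{-1/4+\gamma/4}$ and $n^{-1/4+\gamma/4}$. Then $\eta\sqrt N\le n^{-\gamma/4}$ for $N\le n^{1/2-\gamma}$.

*1) Random matrix estimates.* Let $W$ be the $\pm1$ adjacency matrix of the graph, with ones on the diagonal, and let $M=W/(7\sqrt n)$. For $G(n,1/2)$, with probability $1-o(1)$, one has the standard bound $\|W\|\le3\sqrt n$. Moreover, for all $K\ge1$,

$$
\|W_{T\times T'}\|\le C\sqrt{K\log n}\qquad\text{whenever }|T|,|T'|\le K.
\tag{C.1}
$$

This follows from Hoeffding's inequality and a union bound over $\frac14$-nets of $K$-sparse unit vectors, which give at most $(9n)^{2K}$ pairs.

Planting a clique $S$ replaces the $S\times S$ block by ones. Hence, in the planted case,

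$$
M=\lambda vv^\top+E,\qquad\lambda=k/(7\sqrt n),\qquad\|M\|\le1.
$$

By (C.1), every submatrix of $E$ with at most $K=10k/\eta^2$ rows and columns has norm at most $\rho=C'n^{-\gamma/4}\sqrt{\log n}$. Since $\gamma'\le\gamma/8$, the number $\kappa=\sqrt{\rho/\lambda}$ satisfies $2\kappa\le n^{-\gamma/20}$.

We also need the Gaussian embedding of $\ell_2$ into $\ell_1$ (see [18, Lemma 2.1]). For a suitable perfect square $m_0=O(n)$, a scaled and rounded Gaussian matrix $G\in\mathbb R^{m_0\times(n+1)}$ satisfies, with probability $1-o(1)$, both $\|G\|\le3$ and

$$
\big(1-\tfrac1{1250}\big)\|q\|\le\Theta(q):=\|Gq\|_1/\sqrt{m_0}\le\|q\|\qquad\text{for all }q.
$$

A subgradient $g$ of $\Theta$ at $q\ne0$ has $\|g\|\le1$ and $g^\top q=\Theta(q)$. Therefore

$$
\big\|g-q/\|q\|\big\|\le1/25.
\tag{C.2}
$$

*2) The network.* Let $b=\omega U\Lambda(\pi)$ and fix a rational $\eta_0\in(0,\eta]$. Define

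$$
\mathcal T(u)=\tfrac12\big[(u+2b-\tau\mathbf 1)^+-(-u+2b-\tau\mathbf 1)^+\big],\qquad z_0=\mathcal T(x),\qquad z_{j+1}=\mathcal T(Mz_j),
$$

$$
q_\pm=(\pm z_L+b)^+,\qquad\operatorname{out}(x)=\Theta(q_+,\eta_0)-\Theta(q_-,\eta_0).
$$

Copying $b$ from layer to layer, we obtain a keyed network of depth $L+5$ and width $O(n)$, whose weights have bounded norm. Lemma 3.2 turns it into a problem (2.1) with $Y=\mathbb R^m_+$ and $h=\vartheta\operatorname{out}$.

In Parts 3 to 5, the clique is present, the key is true, and $\|x\|\le3$. Then $b=\eta v=\tau\mathbf 1_S$. On $S$, the map $\mathcal T$ applies one odd function with slopes in $\{\frac12,1\}$ to every coordinate. Outside $S$, it vanishes on $[-\tau,\tau]$ and has slope $\frac12$ elsewhere.

All arguments of $\mathcal T$ thus have norm at most 3. For each of them, $S$ together with the coordinates of magnitude at least $\tau$ forms a set of size at most $k+9/\tau^2\le K$.

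*3) The last iterate is close to a multiple of $v$.* Write $z_{j+1}=\alpha_{j+1}v+e_{j+1}$, where $\alpha_{j+1}v=\mathcal T(\lambda(v^\top z_j)v)$. The vectors $z_j$ and $e_{j+1}$ are $K$-sparse, and $|e_{j+1}|\le|Ez_j|$ componentwise. Hence

$$
\tfrac12\lambda|v^\top z_j|\le|\alpha_{j+1}|\le\lambda|v^\top z_j|,\qquad\|e_{j+1}\|\le\rho\|z_j\|.
$$

Call $z_j$ *aligned* if $|v^\top z_j|\ge\kappa\|z_j\|$. If $z_j$ is aligned, then $\|e_{j+1}\|\le2\kappa|\alpha_{j+1}|$, and so $z_{j+1}$ is aligned. Otherwise, $\|z_{j+1}\|\le(\lambda\kappa+\rho)\|z_j\|\le2\kappa\|z_j\|$.

Consequently, either $z_{L-1}$ is aligned or $\|z_L\|\le3(2\kappa)^L\le6\kappa n^{-1/2}\le2\kappa\eta$. In both cases, there is $\alpha\in\mathbb R$ such that

$$
\|z_L-\alpha v\|\le2\kappa(|\alpha|+\eta).
\tag{C.3}
$$

*4) The slope along $v$.* A *pattern* assigns a sign to each coordinate of the vectors $u_j$ of the network. It is *consistent* at $x$ if it agrees with the signs of all nonzero coordinates. Each pattern defines a formal derivative along $v$, which we denote by a dot. On each linear piece of a segment, the actual derivative is that of a consistent pattern. We bound the formal derivative for all consistent patterns.

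We have $\dot z_L=D_LMD_{L-1}\cdots MD_0v$. Each $D_j$ is diagonal, has at most $K$ nonzero entries, all in $\{\frac12,1\}$, and is nonzero on $S$. Expand $M=\lambda vv^\top+E$. Each occurrence of $E$ acts between two sets of at most $K$ coordinates, so the terms containing $E$ have total norm at most $(\lambda+\rho)^L-\lambda^L=o(\lambda^L)$. Thus

$$
\dot z_L=\bar\lambda\,(D_Lv+e),\qquad\bar\lambda=\lambda^L\prod_{j<L}v^\top D_jv\ge(\lambda/2)^L,\qquad\|e\|=o(1).
$$

Here $\|D_Lv\|\le1$, and $D_Lv\ge v/2$ componentwise.

Next, $\dot q_\pm=\pm D_\pm\dot z_L$, where $D_\pm$ are diagonal zero-one matrices with $D_\pm q_\pm=q_\pm$. The formal gradients of $\Theta$ are subgradients, so (C.2) and $q_\pm\ge0$ give

$$
\dot{\operatorname{out}}\ \ge\ \sum_\pm\Big(\frac{q_\pm^\top\dot z_L}{\|(q_\pm,\eta_0)\|}-\frac{\|\dot z_L\|}{25}\Big)
\ \ge\ \bar\lambda\Big(\sum_\pm\frac{v^\top q_\pm}{2\|(q_\pm,\eta_0)\|}-\frac2{25}-o(1)\Big).
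$$

Both terms of the last sum are nonnegative. For the sign of $\alpha$ (either sign if $\alpha=0$), (C.3) gives $\|q_\pm-(|\alpha|+\eta)v\|\le2\kappa(|\alpha|+\eta)$. The corresponding term is therefore at least $1/(2\sqrt2)-o(1)$, and $\dot{\operatorname{out}}\ge\bar\lambda/4$.

Hence $h$ has slope $\theta=\vartheta(\lambda/2)^L/4$ along $v$. We define $c_\gamma$ by $\varepsilon_n=\theta/4$.

*5) Strict complementarity.* There are finitely many patterns and finitely many true keys, and the ball of radius 3 is compact. Hence, after a sufficiently small perturbation of the biases, every pattern that is consistent somewhere in the ball was already consistent somewhere in the ball. Formal derivatives do not depend on the biases, so the slope bound is preserved.

For a fixed pattern of the earlier layers, each coordinate of $u_j$ is an affine function of $x$, and its own bias shifts its constant term. For almost every perturbation, none of these functions vanishes identically. By Lemma 3.2, SCS then holds at almost every $x$.

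We fix such a perturbation. It affects only the unknown vector $c$, and we take it small enough to change the law of the samples by $o(1)$ in total variation.

*6) The test.* Given a graph, build the problem of Part 2 with a blank key, and run the method up to its time bound. Form the set $T$ of Lemma 3.1 from its output. Accept if

$$
|T|\le144k/\theta^2\qquad\text{and}\qquad\|M_{T\times T}\|\ge\lambda\theta^2/144.
$$

In the planted case, Parts 4 and 5 and Lemmas 3.1 and 3.3 show that (3.1) holds with probability at least $2/3-o(1)$. The block of $M$ on $T\cap S$ has norm $\lambda|T\cap S|/k$, so the test then accepts.

For $G(n,1/2)$, inequality (C.1) gives $\|M_{T\times T}\|=O(n^{-1/4}\sqrt{\log n}/\theta)$ for all $T$ of the allowed size. Since $\lambda\theta^3=\Omega(n^{-(3L+1)\gamma'})=\Omega(n^{-1/5})$, the test accepts with probability $o(1)$. ∎
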